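\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\fq}{{\mathbb F}_q}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Mcal}{{\mathcal M}}
\newcommand{\Ecal}{{\mathcal E}}
\newcommand{\Hcal}{{\mathcal H}}
\newcommand{\Gcal}{{\mathcal G}}
\newcommand{\RS}{{\mathcal{RS}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}[1]{\langle #1\rangle}

\begin{document}

\title{Error distances of standard Reed-Solomon codes\\ beyond the range of the Weil bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $q=p^s$. We give an exact formula for the distance from a word of degree $k+\ell$ to the Reed-Solomon code of length $q$ and dimension $k$ over $\fq$, valid when $\min\{k,q-k-\ell\}\ge C\ell(\ln q)^2/\ln(q/\ell)$ for an absolute constant $C$. Estimates based on the Weil bound require $\ell=O(\sqrt q)$. For large $q$ and rates bounded away from $0$ and $1$, we obtain the following. If $s\ge2$, all words of degree $k+\ell$ are ordinary if and only if $\ell\le p^{\lceil s/2\rceil}$. If $s=1$, they are all ordinary for $\ell$ up to a small constant multiple of $q\ln\ln q/(\ln q)^2$. In both cases their distance to the code is $q-k-(1-o(1))\ell$ when $\ell=o(q/\ln q)$, a statement which fails for $\ell\ge 2q/\log_2q$.
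\end{abstract}

\section{Introduction}

A basic question about an error-correcting code is how far a given word lies from it. For Reed-Solomon codes this is a question about the roots of polynomials whose leading coefficients are prescribed.

Let $\fq$ be the field with $q=p^s$ elements, where $p$ is prime. The standard Reed-Solomon code of dimension $k$ is
\[
\RS_{q,k}=\{(g(\alpha))_{\alpha\in\fq}:\ g\in\fq[x],\ \deg g<k\}.
\]
We identify a word of length $q$ with its interpolating polynomial $f$ of degree less than $q$, and write $d(f,\RS_{q,k})$ for its Hamming distance to the nearest codeword. Finding such a codeword is believed to be difficult in general; Cheng and Wan \cite{CW07} related this task to discrete logarithms.

Multiplying $f$ by a nonzero constant does not change the distance. We therefore assume throughout that $f$ is monic of degree $k+\ell$, where $k,\ell\ge1$ and $k+\ell<q$. Counting roots and interpolating at $k$ points give the familiar bounds
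\begin{equation}\label{eq:trivial}
q-k-\ell\le d(f,\RS_{q,k})\le q-k .
\end{equation}

\subsection{Deep holes and ordinary words}

A word at distance $q-k$ is a \emph{deep hole}, and a word attaining the lower bound in \eqref{eq:trivial} is \emph{ordinary}. Cheng and Murray \cite{CM07} conjectured that deep holes have degree $k$. Apart from the known exceptions, this has now been proved by Fang \cite{Fang26}, and independently for $q>19683$ by Chen and Huang \cite{CH26}. These results lower the upper bound in \eqref{eq:trivial} by one. We are concerned with the actual value of the distance.

Let $N(f,r)$ count the polynomials $g$ of degree less than $k$ for which $f+g$ has exactly $r$ distinct roots in $\fq$. Thus $f$ is ordinary exactly when $N(f,k+\ell)>0$. Following work of Zhu and Wan \cite{ZW12}, Li and Wan \cite{LW20} estimated $N(f,r)$ by a sieve and the Weil bound. Gao and Li \cite{GL22} sharpened the error term. They deduced that, at constant rate and for large $q$, every word of degree $k+\ell$ is ordinary when
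\[
\ell\le 1+\gamma_0\sqrt q,
\]
provided that $p$ is large or $k+\ell\le0.7q$. Here $\gamma_0>0$ depends on the rate or on $p$. Gao \cite{Gao22} obtained asymptotic formulas for general Hayes classes, again with $\ell=O(\sqrt q)$.

For $p>\ell$ the question is the moment subset sum problem. Lai, Marino, Robinson and Wan \cite{LMRW20} treat $\ell$ up to a small multiple of $\sqrt q$. Gottig, P\'erez and Privitelli \cite{GPP24}, and Wan and Zhang \cite{WZ26} for prime $q$, allow $k=O(\ell)$ when $\ell$ is at most a fixed power of $q$ with exponent below $1/2$. All these results stop at or before $\ell\approx\sqrt q$, where the Weil bound for a sum over $\fq$ becomes trivial.

In this paper we go past that point in every finite field. Record the $\ell$ leading coefficients of a monic polynomial $h$ by its class
\[
\cl h=z^{\deg h}h(1/z)\bmod z^{\ell+1}.
\]
The classes form a multiplicative group $\Ecal$ of order $q^\ell$. Let $\Hcal$ be the subgroup generated by the classes $\cl{x-\alpha}$, $\alpha\in\fq$. Proposition~\ref{prop:H} describes it by explicit congruences. Put
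\[
\nu(f)=\min\{\deg h:\ h\text{ monic},\ \cl f\in\cl h\Hcal\},
\]
so that $0\le\nu(f)\le\ell$, and put
\[
\mu=\min\{k,\,q-k-\ell\},\qquad \Lambda=\frac{\ell(\ln q)^2}{\ln(q/\ell)} .
\]
In the three theorems below, $C$ is a sufficiently large absolute constant.

\begin{thm}\label{thm:exact}
Suppose that $\mu\ge C\Lambda$. Then every monic $f$ of degree $k+\ell$ satisfies
\[
d(f,\RS_{q,k})=q-k-\ell+\nu(f).
\]
In particular $f$ is ordinary if and only if $\cl f\in\Hcal$, and in that case
\[
\left|N(f,k+\ell)-\frac1{|\Hcal|}\binom q{k+\ell}\right|
\le \frac{q^{-\mu/(C\Lambda)}}{|\Hcal|}\binom q{k+\ell}.
\]
\end{thm}

\begin{thm}\label{thm:threshold}
Let $q=p^s$.
\begin{itemize}
\item[(a)] If $s\ge2$, $\ell\le p^{\lceil s/2\rceil}$ and $\mu\ge C\ell\ln q$, then every word of degree $k+\ell$ is ordinary.
\item[(b)] If $s\ge2$ and $\ell>p^{\lceil s/2\rceil}$, then the proportion of ordinary words among the words of degree $k+\ell$ is at most $q^{-1/2}$.
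\item[(c)] If $s=1$ and $\mu\ge C\Lambda$, then every word of degree $k+\ell$ is ordinary.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:approx}
Suppose that $\mu\ge C\ell\ln q$. Then every word $f$ of degree $k+\ell$ satisfies
\[
0\le d(f,\RS_{q,k})-(q-k-\ell)\le C\ell\left(\frac{\ell\ln q}{q}+q^{-1/4}\right).
\]
\end{thm}

If $\ell\le q^{1-\theta}$ with $\theta>0$, then $\Lambda\le\theta^{-1}\ell\ln q$. At constant rate, which is the setting of \cite[Theorem~3]{GL22}, the results read as follows.

\begin{cor}\label{cor:rate}
For each $c\in(0,1/2)$ there are $q_0,\gamma>0$, depending only on $c$, such that the following hold whenever $q\ge q_0$ and $cq\le k\le(1-c)q$.
\begin{itemize}
\item[(a)] If $s\ge2$, all words of degree $k+\ell$ are ordinary if and only if $\ell\le p^{\lceil s/2\rceil}$.
\item[(b)] If $s=1$, all words of degree $k+\ell$ are ordinary when $\ell\le\gamma q\ln\ln q/(\ln q)^2$.
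\item[(c)] If $\ell=o(q/\ln q)$, then $d(f,\RS_{q,k})=q-k-(1-o(1))\ell$, uniformly over the words $f$ of degree $k+\ell$.
\end{itemize}
\end{cor}

Thus for non-prime $q$ the exact threshold is $\sqrt q$ when $s$ is even and $\sqrt{pq}$ when $s$ is odd. A counting argument in Section~4 shows that the conclusion of (c) fails for $\ell\ge2q/\log_2q$, and that the range in (b) is within a factor $O(\ln q/\ln\ln q)$ of the best possible. Our constant $C$ is large and has not been optimized. The earlier results therefore remain stronger for small $q$, and when $k$ is small compared with $\ell\ln q$.

\subsection{Preliminaries}

We use the group algebra generating functions of \cite{Gao21,GL22}. The difference lies in the error term. Instead of bounding each character sum, we bound the \emph{number} of characters of $\Hcal$ whose sum is nearly as large as possible (Proposition~\ref{prop:count}). This bound uses only the order of $\Hcal$ and the double transitivity of the affine group.

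Double transitivity was exploited for erasure decoding by Kudekar et al.\ \cite{KKMPSU17}, and for weight distributions of binary codes by Samorodnitsky and Sberlo \cite{SS20}. Proposition~\ref{prop:count} is a bound of the latter kind which does not depend on the orders of the characters. It is also close in spirit to the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS24}, recently sharpened in \cite{LRR26}. Its geometric ingredient, Lemma~\ref{lem:width}, is a relative of the reverse Urysohn inequality, whose optimal order was found in \cite{Biz26,PP26}. None of these results is needed in the proofs.

We use the following notation.
\begin{itemize}
\item $\Mcal_d$ is the set of monic polynomials of degree $d$ over $\fq$.
\item $\kappa=\ell\ln q$ and $\rho=\kappa/q$. Thus $|\Hcal|\le e^\kappa$.
\item For a character $\chi$ of $\Hcal$ or of $\Ecal$, we write $\chi(\alpha)$ for $\chi(\cl{x-\alpha})$. Since $\cl x=1$, we have $\chi(0)=1$.
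\item $\delta(\chi)=1-\frac1q\left|\sum_{\alpha\in\fq}\chi(\alpha)\right|$, and $n(\delta)$ is the number of $\chi\in\widehat\Hcal$ with $\delta(\chi)\le\delta$.
\item $M\preceq M'$ means that $M'-M$ is positive semidefinite.
\item In Sections 2--4, implied constants are absolute.
\end{itemize}

Section~2 expresses the distance through generating functions and determines $\Hcal$. Section~3 gives counting formulas whose error terms depend on the numbers $\delta(\chi)$. In Section~4 we bound these error terms and prove the main results. Section~5 is a short conclusion.

\section{Generating functions and the classes of split polynomials}

Define $T_j(\eta)$ by the following identity over the group algebra ${\mathbb C}\Ecal$:
\[
\prod_{\alpha\in\fq}\bigl(1+w\cl{x-\alpha}\bigr)=\sum_{j=0}^q\sum_{\eta\in\Ecal}T_j(\eta)\,\eta\,w^j .
\]
So $T_j(\eta)$ counts the $j$-subsets $S\subseteq\fq$ with $\prod_{\alpha\in S}\cl{x-\alpha}=\eta$, and it vanishes for $\eta\notin\Hcal$. For $k\le j\le k+\ell$ we put, as in \cite{GL22},
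\begin{equation}\label{eq:W}
W_j(\eps)=\sum_{h\in\Mcal_{k+\ell-j}}T_j\bigl(\eps\cl h^{-1}\bigr).
\end{equation}
The polynomials $f+g$ with $\deg g<k$ are the members of $\Mcal_{k+\ell}$ in the class $\cl f$. Counting them together with a set of $j$ of their roots gives $W_j(\cl f)=\sum_r\binom rjN(f,r)$. Hence $N(f,k+\ell)=T_{k+\ell}(\cl f)$, and
\begin{equation}\label{eq:dist}
d(f,\RS_{q,k})\le q-j\quad\Longleftrightarrow\quad W_j(\cl f)>0 .
\end{equation}

To describe $\Hcal$ we lift power sums to characteristic zero. This is a form of the classical description of $\Ecal$ by Witt vectors; see for instance \cite{Katz13}. Let $R$ be the ring of integers of the unramified extension of ${\mathbb Q}_p$ of degree $s$. Let $\phi$ be its Frobenius automorphism, and let $[\alpha]$ be the Teichm\"uller lift of $\alpha\in\fq=R/pR$. Given $\eps\in\Ecal$, choose a lift $G\in1+zR[[z]]$ and write
\[
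-zG'(z)/G(z)=\sum_{i\ge1}P_iz^i .
\]
If $\eps=\cl f$, one may take $P_i$ to be the $i$th power sum of the roots of a monic lift of $f$.

\begin{prop}\label{prop:H}
\begin{itemize}
\item[(a)] We have $\eps\in\Hcal$ if and only if
\begin{equation}\label{eq:cong}
P_{i'}\equiv\phi^r(P_i)\pmod{p\gcd(i,i')R}
\end{equation}
whenever $1\le i,i'\le\ell$, $r\ge0$ and $i'\equiv p^ri\pmod{q-1}$.
\item[(b)] If $s=1$ or $\ell\le p^{\lceil s/2\rceil}$, then $\Hcal=\Ecal$. Otherwise $[\Ecal:\Hcal]\ge\sqrt q$.
\item[(c)] We have $[\Ecal:\Hcal]\le q^{2\ell\rho}$.
\end{itemize}
\end{prop}

\begin{proof}
Write $G=\prod_{j\ge1}(1-c_jz^j)$ with $c_j\in R$. Then $P_i=\sum_{j\mid i}jc_j^{i/j}$. If $p\mid c_j$, then $jc_j^{i/j}\in piR$, because $i/j$ exceeds its own $p$-adic valuation. Now $\eps=1$ exactly when $p\mid c_j$ for all $j\le\ell$, and then $P_i\in piR$ for all $i\le\ell$. If $\eps\ne1$ and $i\le\ell$ is least with $p\nmid c_i$, then $P_i\equiv ic_i\not\equiv0\pmod{piR}$. Since logarithmic derivatives add, we obtain a well-defined injective homomorphism
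\[
\pi:\Ecal\to\prod_{i=1}^\ell R/piR,\qquad \pi(\eps)=(P_1,\dots,P_\ell).
\]
It sends $\cl{x-\alpha}$ to $([\alpha]^i)_i$. As $\Z$ is dense in $\Z_p$, the group $\pi(\Hcal)$ consists of the reductions of the sequences
\[
y_i=\sum_{\alpha\in\fq^*}m_\alpha[\alpha]^i\qquad(i\in\Z/(q-1)\Z)
\]
with $m_\alpha\in\Z_p$. These are exactly the $R$-valued sequences with $y_{pi}=\phi(y_i)$. Indeed, for such a sequence the Fourier coefficients $m_\alpha=(q-1)^{-1}\sum_iy_i[\alpha]^{-i}$ are fixed by $\phi$.

(a) The description of $\pi(\Hcal)$ shows that \eqref{eq:cong} is necessary. Let $\Omega$ be an orbit of multiplication by $p$ on $\Z/(q-1)\Z$ which meets $\{1,\dots,\ell\}$. Choose $i\le\ell$ in $\Omega$ whose $p$-adic valuation $v_\Omega$ is largest. The values of $y$ on $\Omega$ are determined by $y_i$, which can be any element fixed by $\phi^{|\Omega|}$. Their reductions are determined by $y_i\bmod piR$.

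Suppose that \eqref{eq:cong} holds. Then $P_i$ is fixed by $\phi^{|\Omega|}$ modulo $piR$. Truncating its Teichm\"uller expansion gives $y_i\equiv P_i\pmod{piR}$ fixed by $\phi^{|\Omega|}$. By \eqref{eq:cong} and the choice of $i$, we get $y_{i'}\equiv P_{i'}\pmod{pi'R}$ for all $i'\le\ell$ in $\Omega$. Doing this for each orbit shows that $\pi(\eps)\in\pi(\Hcal)$.

(b) The same description gives $\log_p|\Hcal|=\sum_\Omega|\Omega|(1+v_\Omega)$. For $i\le\ell$ prime to $p$, let $t_i$ be the number of $t\ge0$ with $ip^t\le\ell$, so that $\sum_it_i=\ell$. The least positive member $i$ of $\Omega$ is prime to $p$ and has $t_i=1+v_\Omega$. Call an index $i\le\ell$ prime to $p$ \emph{exceptional} unless it is the least member of an orbit of size $s$. Since orbit sizes divide $s$, comparison with $\log_p|\Ecal|=s\sum_it_i$ yields
\begin{equation}\label{eq:index}
\frac12\sum_{i\text{ exceptional}}t_i\le\log_q[\Ecal:\Hcal]\le\sum_{i\text{ exceptional}}t_i .
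\end{equation}
For $1\le r<s$ write $i=up^{s-r}+w$ with $0\le u<p^r$ and $1\le w<p^{s-r}$. The least positive residue of $p^ri$ is $wp^r+u$. So $i$ is exceptional exactly when
\begin{equation}\label{eq:exc}
wp^r+u\le up^{s-r}+w=i\quad\text{for some }1\le r<s.
\end{equation}
This forces $u\ge1$, and hence $i>\max\{p^r,p^{s-r}\}\ge p^{\lceil s/2\rceil}$. If $s\ge2$, then $i=p^{\lceil s/2\rceil}+1$ satisfies \eqref{eq:exc} with $r=\lfloor s/2\rfloor$. Now (b) follows from \eqref{eq:index}.

(c) If $i\le y$ satisfies \eqref{eq:exc}, then $1\le u\le y/p^{s-r}$ and $1\le w\le y/p^r$. So there are at most $sy^2/q$ exceptional indices up to $y$. Taking $y=\ell/p^t$ and summing over $t\ge0$, we bound the right side of \eqref{eq:index} by $4s\ell^2/(3q)\le2\ell\rho$.
\end{proof}

\section{Character sums for the standard Reed-Solomon code}

Our error terms are expressed through
\[
A(\sigma)=\sum_{\chi\in\widehat\Hcal,\ \chi\ne1}e^{-\sigma\delta(\chi)} .
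\]

\begin{prop}\label{prop:formula}
Let $k\le j\le k+\ell$ and $i=k+\ell-j$. For $\eta\in\Hcal$ and $\eps\in\Ecal$ we have
\begin{align}
\left|\frac{|\Hcal|\,T_j(\eta)}{\binom qj}-1\right|&\le(q+1)A(\mu/2),\label{eq:T}\\
\left|\frac{W_j(\eps)}{\binom qjq^{k-j}}-1\right|&\le(q+1)\binom{\ell-1}{i}q^{-i/2}\,[\Ecal:\Hcal]\,\bigl(1+A(\mu/2)\bigr).\label{eq:Wbound}
\end{align}
\end{prop}

\begin{proof}
Let $E_j(\chi)$ be the coefficient of $w^j$ in $\prod_\alpha(1+w\chi(\alpha))$, and let $c=j/q$. For $|\zeta|=1$ we have $|1-c+c\zeta|^2=1-2c(1-c)(1-\operatorname{Re}\zeta)$. Cauchy's estimate therefore gives
\[
c^j(1-c)^{q-j}|E_j(\chi)|\le\max_{|w|=1}\prod_\alpha|1-c+cw\chi(\alpha)|\le e^{-c(1-c)q\delta(\chi)} .
\]
Here $c(1-c)q\ge\mu/2$. Also $\binom qjc^j(1-c)^{q-j}\ge1/(q+1)$, this being the largest term of a binomial distribution. Hence
\begin{equation}\label{eq:Ej}
|E_j(\chi)|\le(q+1)\binom qje^{-\mu\delta(\chi)/2}.
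\end{equation}
Orthogonality on $\Hcal$ gives $|\Hcal|T_j(\eta)=\sum_{\chi\in\widehat\Hcal}\overline{\chi(\eta)}E_j(\chi)$, and \eqref{eq:T} follows.

Orthogonality on $\Ecal$ gives
\[
W_j(\eps)=q^{-\ell}\sum_{\chi\in\widehat\Ecal}\overline{\chi(\eps)}\,E_j(\chi)\sum_{h\in\Mcal_i}\chi(\cl h).
\]
The trivial character contributes $\binom qjq^{k-j}$. For every other character, Weil's theorem bounds the inner sum in absolute value by $\binom{\ell-1}iq^{i/2}$; see \cite{LW20} or \cite[(22)]{GL22}. Each character of $\Hcal$ has $[\Ecal:\Hcal]$ extensions to $\Ecal$, so \eqref{eq:Ej} gives \eqref{eq:Wbound}.
\end{proof}

Let $\Gamma$ be the group of maps $\alpha\mapsto a\alpha+b$ of $\fq$ with $a\ne0$, acting on functions by composition. Since $\Gamma$ is doubly transitive, the complex functions on $\fq$ with sum zero form an irreducible complex representation. Consequently the real ones form an irreducible real representation. Let
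\[
\Gcal=\{\alpha\mapsto\zeta\chi(\alpha):\ |\zeta|=1,\ \chi\in\widehat\Hcal\},
\]
which is a group under pointwise multiplication.

\begin{lemma}\label{lem:affine}
The group $\Gcal$ is invariant under $\Gamma$. If $\chi\in\widehat\Hcal$ is nontrivial, then $\delta(\chi)>0$ and $n(\delta(\chi))\ge q$.
\end{lemma}

\begin{proof}
The substitution $z\mapsto az/(1-bz)$ is an automorphism of $\Ecal$ which sends $\cl{x-\alpha}$ to $\cl{x-a\alpha-b}\cl{x-b}^{-1}$. It therefore preserves $\Hcal$. Composing $\chi$ with it gives $\chi'\in\widehat\Hcal$ with $\chi(a\alpha+b)=\chi(b)\chi'(\alpha)$. This proves the invariance, and shows that $\delta(\chi')=\delta(\chi)$.

If $\chi\ne1$, then the function $\chi(\alpha)$ is not constant, so $\delta(\chi)>0$. By irreducibility, the functions $\chi'$ and the trivial character span ${\mathbb C}^{\fq}$. Hence there are at least $q$ of them.
\end{proof}

\section{Proof of the main results}

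Let $K$ be a compact convex subset of a Euclidean space $V$ with $0\in K$, and let $g$ be a standard Gaussian vector in $V$. For $u>0$ define
\[
\Psi_K(u)=\Ex\max_{v\in K}\Bigl(g\cdot v-\frac{|v|^2}{2u}\Bigr).
\]
The next lemma says that if $K$ has enough symmetry, then $\Psi_K(u)$ grows very slowly once it is much smaller than $u\dim V$. The controlled martingale in the proof is modelled on Eldan's stochastic localization \cite{Eld13}.

\begin{lemma}\label{lem:width}
Let $D=\dim V\ge3$. Suppose that $K$ is invariant under a group of orthogonal maps all of whose nonzero invariant subspaces have dimension at least $D/2$. Let $u_0,\omega>0$ satisfy $\Psi_K(u_0)\le\omega$ and $u_0D/\omega\ge e^{16}$. Then
\[
\Psi_K(u)^2\le2^{11}\omega^2\,\frac{\ln(uD/\omega)}{\ln(u_0D/\omega)}\qquad(u\ge u_0).
\]
\end{lemma}

\begin{proof}
Fix $u\ge u_0$ and let $F(x)=\max_{v\in K}(x\cdot v-|v|^2/(2u))$. This function is convex, and $\nabla F(x)$ is the point of $K$ nearest to $ux$. So $\nabla F$ is $u$-Lipschitz and $F(x)\le x\cdot\nabla F(x)$. For $\frac14I\preceq\Sigma\preceq2I$ define
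\[
v(x,\Sigma)=\Ex\,\nabla F(x+\Sigma^{1/2}g),\qquad M(x,\Sigma)=\nabla_xv(x,\Sigma).
\]
Then $v\in K$, and $M$ is symmetric with $0\preceq M\preceq uI$. As $\nabla F$ is bounded, $v$ is smooth in $(x,\Sigma)$ with bounded derivatives of each order. It satisfies the heat equation: its derivative with respect to $\Sigma$ in a symmetric direction $Z$ is $\frac12\sum_{i,j}Z_{ij}\partial_i\partial_jv$, where $\partial_i=\partial/\partial x_i$. The same holds for $M$ and $\partial_iM$.

Gaussian integration by parts gives
\[
\tau:=\tr M(0,I)=\Ex\,g\cdot\nabla F(g)\ge\Psi_K(u).
\]
It suffices to bound $\tau$, and we may assume that $\tau\ge\omega$. The vector $v(0,I)$ is fixed by the group, so it is zero. The eigenspaces of $M(0,I)$ are invariant, so $M(0,I)\preceq aI$ with $a=2\tau/D$. Set
\[
L=\sqrt{u_0D/\omega}\ge e^8,\quad b=La,\quad\lambda=2\ln(uD/\omega),\quad t_0=\frac{\ln L}{8\lambda}\le\frac1{32}.
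\]

\emph{Step 1: a potential.} Let $\varphi(y)=(y+a)\ln(1+y/a)$ and $\Phi(M)=\tr\varphi(M)$. We have $0\le\varphi(y)\le y(1+\ln(1+y/a))$ for $y\ge0$, and $1+u/a\le uD/\omega$. Hence
\begin{equation}\label{eq:Phi}
\Phi(M(0,I))\le2\tau,\qquad 0\le\Phi(M)\le\lambda\tr M\quad(0\preceq M\preceq uI).
\end{equation}
Let $Q(M,Z)$ be the second derivative of $\Phi$ at $M$ in the symmetric direction $Z$. In an eigenbasis of $M$, with eigenvalues $y_i$, the divided difference formula \cite[Theorem~V.3.3]{Bha97} gives
\[
Q(M,Z)=\sum_{i,j}\frac{\varphi'(y_i)-\varphi'(y_j)}{y_i-y_j}Z_{ij}^2
=\int_0^1\sum_{i,j}\frac{Z_{ij}^2}{a+ry_i+(1-r)y_j}\,dr,
\]
where the quotient means $\varphi''(y_i)$ if $y_i=y_j$. The integrand is the maximum, over all real matrices $Y$, of
\[
2\tr(Y^{\top}Z)-a\tr(Y^{\top}Y)-r\tr(Y^{\top}MY)-(1-r)\tr(YMY^{\top}).
\]
This expression is affine in $(M,Z)$. So $Q$ is nonnegative and jointly convex. (The convexity is a theorem of Lieb \cite{Lieb73}, and the variational argument goes back to \cite{PW78}.)

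Let $B_t$ be a standard Brownian motion in $V$, and let $\frac34I\preceq\Sigma\preceq I$. Along the path $(x+B_t,\Sigma-tI)$, $0\le t\le\frac12$, the matrices $M$ and $\partial_iM$ are bounded martingales. By It\^o's formula, $\Ex\,\Phi(M)$ increases along this path by $\frac12\int_0^{1/2}\sum_i\Ex\,Q(M,\partial_iM)\,dt$. By Jensen's inequality the integrand is at least its value at $t=0$. By \eqref{eq:Phi} the increase is at most $\lambda\tr M(x,\Sigma)$. Therefore, at every such point $(x,\Sigma)$,
\begin{equation}\label{eq:rate}
\sum_iQ(M,\partial_iM)\le4\lambda\tr M .
\end{equation}

\emph{Step 2: a martingale in $K$.} We slow the Brownian motion down in the directions where $M$ is large. Starting from $(X_0,\Sigma_0)=(0,I)$, solve
\[
dX_t=U_t\,dB_t,\qquad d\Sigma_t=-U_t^2\,dt,\qquad U_t=b\,(bI+M_t)^{-1},
\]
where $M_t=M(X_t,\Sigma_t)$. The coefficients are bounded and Lipschitz, and $0\preceq U_t\preceq I$ gives $(1-t)I\preceq\Sigma_t\preceq I$. So the solution exists on $[0,t_0]$. By It\^o's formula and the heat equation, $v_t=v(X_t,\Sigma_t)$ and $M_t$ are martingales, with
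\[
dv_t=M_tU_t\,dB_t,\qquad dM_t=\sum_i\partial_iM\,(U_t\,dB_t)_i .
\]
In particular $\Ex\tr M_t=\tau$. The drift of $\Phi(M_t)$ is $\frac12\tr(U_t^2G_t)$, where $G_t\succeq0$ is the Gram matrix of the $\partial_iM$ for the quadratic form $Q(M_t,\cdot)$. By \eqref{eq:rate}, this drift is at most $\frac12\tr G_t\le2\lambda\tr M_t$. Thus, for $t\le t_0$,
\[
\Ex\,\Phi(M_t)\le2\tau+2\lambda\tau t_0\le\tfrac12\tau\ln L .
\]
Since $\varphi(y)\ge y\ln L$ for $y>b$, the eigenvalues of $M_t$ above $b$ have expected sum at most $\tau/2$. Each eigenvalue $y\le b$ contributes $by/(b+y)\ge y/2$ to $\tr(M_tU_t)$. Hence $\Ex\tr(M_tU_t)\ge\tau/4$. Moreover $0\preceq M_tU_t\preceq bI$ and $v_0=0$. The It\^o isometry now gives
\[
J:=\Ex\,B_{t_0}\cdot v_{t_0}=\int_0^{t_0}\Ex\tr(M_tU_t)\,dt\ge\frac{t_0\tau}4,
\qquad \Ex|v_{t_0}|^2\le bJ .
\]

\emph{Step 3: comparison with $\Psi_K(u_0)$.} Let $\theta=\min\{1,u_0/(b\sqrt{t_0})\}$. The vector $B_{t_0}/\sqrt{t_0}$ is standard Gaussian and $\theta v_{t_0}\in K$, so
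\[
\omega\ge\Psi_K(u_0)\ge\frac{\theta J}{\sqrt{t_0}}-\frac{\theta^2bJ}{2u_0}
\ge\frac{\theta J}{2\sqrt{t_0}}\ge\frac18\min\Bigl\{\tau\sqrt{t_0},\ \frac{u_0\tau}b\Bigr\}.
\]
But $u_0\tau/b=L\omega/2>8\omega$. Therefore $\tau^2\le64\omega^2/t_0$, which is the required bound.
\end{proof}

We now count the characters with a large sum.

\begin{prop}\label{prop:count}
There is an absolute constant $C_0\ge1$ such that, if $\rho\le e^{-64}$, then
\[
\ln n(\delta)\le C_0\,\kappa\,\delta\left(1+\frac{\ln(1/\delta)}{\ln(1/\rho)}\right)\qquad(0<\delta\le1).
\]
\end{prop}

\begin{proof}
For $\delta>1/4$ this follows from $n(\delta)\le e^\kappa$. Assume that $\delta\le1/4$.

Regard ${\mathbb C}^{\fq}$ as a real Euclidean space with $y\cdot v=\operatorname{Re}\sum_\alpha\overline{y(\alpha)}v(\alpha)$. Let $V$ be the subspace of functions with sum zero. It has dimension $D=2(q-1)$ and is the sum of two irreducible real representations of $\Gamma$ of dimension $D/2$.

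For $\chi\in\widehat\Hcal$ with $\delta(\chi)\le1/4$, let $\psi_\chi\in\Gcal$ be the multiple of $\chi$ whose mean is the positive number $m_\chi=1-\delta(\chi)$. Put
\[
\xi_\chi=\psi_\chi-m_\chi\in V,\qquad\text{so that}\qquad|\xi_\chi|^2=q(1-m_\chi^2)\le2q\delta(\chi).
\]
Let $K$ be the convex hull of $0$ and the vectors $\xi_\chi/\delta(\chi)$ with $0<\delta(\chi)\le1/4$. It is $\Gamma$-invariant by Lemma~\ref{lem:affine}.

\emph{Step 1: an initial bound for $\Psi_K$.} We use the group structure through exponentiation, as in Schoenberg's theorem on positive definite functions \cite{Sch38}. Since $\xi_\chi/\delta(\chi)=1+(\psi_\chi-1)/\delta(\chi)$, every $v\in K$ has the form
\[
v=c+\sum_\chi t_\chi(\psi_\chi-1),\qquad 0\le c\le1,\quad t_\chi\ge0 .
\]
So $\operatorname{Re}v\le1$ pointwise, and
\[
e^{v-c}=\prod_\chi\sum_{j\ge0}e^{-t_\chi}\frac{t_\chi^j}{j!}\,\psi_\chi^j
\]
is an average of elements of $\Gcal$. Put $\|y\|=\max_{\chi\in\widehat\Hcal}\bigl|\sum_\alpha\overline{y(\alpha)}\chi(\alpha)\bigr|$. Then $y\cdot(e^v-1)\le(e+1)\|y\|$. Since $|e^w-1-w|\le2|w|^2$ for $\operatorname{Re}w\le1$, we obtain
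\begin{equation}\label{eq:linear}
y\cdot v\le4\|y\|+2|v|^2\max_\alpha|y(\alpha)|\qquad(y\in{\mathbb C}^{\fq},\ v\in K).
\end{equation}

In the definition of $\Psi_K$ we may take $g$ to be standard Gaussian in ${\mathbb C}^{\fq}={\mathbb R}^{2q}$. Obtain $y$ from $g$ by replacing with zero each coordinate of modulus greater than $H=\rho^{-1/6}$. By \eqref{eq:linear} and the arithmetic-geometric mean inequality,
\[
g\cdot v\le4\|y\|+3H|v|^2+\frac{|g-y|^2}{4H}\qquad(v\in K).
\]
As $\Ex|g(\alpha)|^4=8$, the last term has expectation at most $2q/H^3=2q\sqrt\rho$. The vector $2y-g$ has the same law as $g$, so $\Ex\|y\|\le\Ex\|g\|$. For each $\chi$, the variable $q^{-1}\bigl|\sum_\alpha\overline{g(\alpha)}\chi(\alpha)\bigr|^2$ is chi-squared with two degrees of freedom. Hence $\Ex\exp(\|g\|^2/(4q))\le2|\Hcal|\le e^{2\kappa}$, and Jensen's inequality gives $\Ex\|g\|\le\sqrt{8\kappa q}\le3q\sqrt\rho$. Altogether
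\[
\Psi_K(u_0)\le\omega,\qquad\text{where}\quad u_0=\rho^{1/6}/6,\quad\omega=14q\sqrt\rho=14\sqrt{\kappa q}.
\]

\emph{Step 2: a Gaussian width.} We have $u_0D/\omega\ge\rho^{-1/3}/84\ge\rho^{-1/4}\ge e^{16}$. Take $u=1/(\delta\sqrt\rho)\ge u_0$, for which $uD/\omega\le1/(\delta\rho)$. Write $\Delta(\delta)=1+\ln(1/\delta)/\ln(1/\rho)$. Lemma~\ref{lem:width} gives $\Psi_K(u)^2=O(\kappa q\Delta(\delta))$.

Let $\Xi=\{\xi_\chi:\delta(\chi)\le\delta\}$. Every $\xi\in\Xi$ satisfies $\xi/\delta\in K$ and $|\xi|^2\le2q\delta$. Therefore
\begin{equation}\label{eq:width}
\Ex\max_{\xi\in\Xi}g\cdot\xi\le\delta\,\Psi_K(u)+\frac qu=O\Bigl(\delta\sqrt{\kappa q\Delta(\delta)}\Bigr).
\end{equation}

\emph{Step 3: halving $\delta$.} Sudakov's inequality \cite[Theorem~3.18]{LT91} states that a finite set $S$ whose points are at mutual distance at least $r$ satisfies $\ln|S|=O\bigl(r^{-2}(\Ex\max_{\xi\in S}g\cdot\xi)^2\bigr)$. Let $S$ be a maximal such subset of $\Xi$, with $r^2=q\delta/2$. By \eqref{eq:width}, $\ln|S|=O(\kappa\delta\Delta(\delta))$.

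Fix one character $\chi'$ for each point $\xi_{\chi'}$ of $S$. If $\delta(\chi)\le\delta$, then $|\xi_\chi-\xi_{\chi'}|\le r$ for one of these $\chi'$. On $[3/4,1)$ the derivative of $\sqrt{1-m^2}$ has absolute value at least $1$, so
\[
\sqrt q\,|m_\chi-m_{\chi'}|\le\bigl||\xi_\chi|-|\xi_{\chi'}|\bigr|\le r .
\]
It follows that
\[
2q\,\delta(\chi\overline{\chi'})\le|\psi_\chi-\psi_{\chi'}|^2=|\xi_\chi-\xi_{\chi'}|^2+q(m_\chi-m_{\chi'})^2\le q\delta .
\]
Thus $n(\delta)\le|S|\,n(\delta/2)$, that is,
\[
\ln n(\delta)\le\ln n(\delta/2)+O(\kappa\delta\Delta(\delta)).
\]
We iterate this inequality. We have $\Delta(2^{-i}\delta)\le(1+i)\Delta(\delta)$, and $n(2^{-i}\delta)=1$ for large $i$ by Lemma~\ref{lem:affine}. Since $\sum_i(1+i)2^{-i}$ converges, the proof is complete.
\end{proof}

The required bounds for the error term follow.

\begin{lemma}\label{lem:A}
Suppose that $\rho\le\rho_0:=\min\{e^{-64},1/(5C_0)\}$, and let $\beta=3C_0\kappa\ln q/\ln(1/\rho)$.
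\begin{itemize}
\item[(a)] If $\sigma\ge2\beta$, then $A(\sigma)\le q^{2-\sigma/\beta}$.
\item[(b)] If $\sigma\ge4C_0\kappa$, then $1+A(\sigma)\le2q^{2C_0\ell\rho}$.
\end{itemize}
\end{lemma}

\begin{proof}
List the values $\delta(\chi)$, $\chi\in\widehat\Hcal$, as $0=\delta_1<\delta_2\le\delta_3\le\cdots$. Then $n(\delta_i)\ge i$.

(a) The hypothesis forces $q\ge3$, so $\kappa\ge1$ and $\ln(1/\rho)\le\ln q$. Proposition~\ref{prop:count} gives $\ln n(\delta)\le\beta\delta$ for $\delta\ge q^{-2}$. In particular $\ln n(q^{-2})\le3C_0\rho<\ln2$, so $\delta_2>q^{-2}$. With Lemma~\ref{lem:affine} we get $\beta\delta_i\ge\ln\max\{i,q\}$ for all $i\ge2$. Hence
\[
A(\sigma)\le\sum_{i\ge2}\max\{i,q\}^{-\sigma/\beta}\le q^{2-\sigma/\beta}\sum_{i\ge2}i^{-2}\le q^{2-\sigma/\beta}.
\]

(b) Proposition~\ref{prop:count} gives $\ln n(\delta)\le2C_0\kappa\delta$ for $\delta\ge\rho$. So $e^{-\sigma\delta_i}\le i^{-2}$ whenever $\delta_i>\rho$, and
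\[
1+A(\sigma)\le n(\rho)+1\le2e^{2C_0\kappa\rho}=2q^{2C_0\ell\rho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $C\ge C_1:=\max\{120C_0,1/\rho_0\}$. Since $q\ge\mu\ge C\Lambda\ge C\kappa$, we have $\rho\le\rho_0$. Put $y=q/\ell$. From $q\ge\Lambda$ we get $(\ln q)^2\le y\ln y\le y^{3/2}$, so $1/\rho=y/\ln q\ge y^{1/4}$. Hence $\beta\le12C_0\Lambda$.

Let $t=\mu/(C\Lambda)\ge1$. Then $\mu/(2\beta)\ge5t$, and Lemma~\ref{lem:A}(a) gives
\[
(q+1)A(\mu/2)\le q^{4-5t}\le q^{-t}<1 .
\]
Taking $j=k+\ell$ in \eqref{eq:T} gives the estimate for $N(f,k+\ell)$. For all $k\le j\le k+\ell$, \eqref{eq:T} shows that $T_j(\eta)>0$ if and only if $\eta\in\Hcal$. By \eqref{eq:W}, $W_j(\cl f)>0$ if and only if $\cl f\in\cl h\Hcal$ for some $h\in\Mcal_{k+\ell-j}$. The largest such $j$ is $k+\ell-\nu(f)$. The distance formula now follows from \eqref{eq:trivial} and \eqref{eq:dist}.
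\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $C\ge3C_1$. In (a) we have $\ell\le q^{2/3}$, so $\Lambda\le3\ell\ln q$. Thus $\mu\ge C_1\Lambda$ in both (a) and (c). In both cases $\Hcal=\Ecal$ by Proposition~\ref{prop:H}(b), and Theorem~\ref{thm:exact} applies. For (b), the class of an ordinary word lies in $\Hcal$, each class contains $q^k$ members of $\Mcal_{k+\ell}$, and $[\Ecal:\Hcal]\ge\sqrt q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $C\ge3C_1$. The lower bound is \eqref{eq:trivial}. If $\ell\le\sqrt q$, then $\Lambda\le2\ell\ln q$ and $\Hcal=\Ecal$, so $f$ is ordinary by Theorem~\ref{thm:exact}.

Assume that $\ell>\sqrt q$, so that $\ell\rho\ge1$. Let
\[
i=\bigl\lceil25C_0\,\ell\,(\rho+q^{-1/4})\bigr\rceil\le C\ell(\rho+q^{-1/4}).
\]
It suffices to show that $d(f,\RS_{q,k})\le q-k-\ell+i$. By \eqref{eq:trivial} we may assume that $i\le\ell$. We have $\binom{\ell-1}i\le(e\ell/i)^i\le q^{i/4}$. By Proposition~\ref{prop:H}(c) and Lemma~\ref{lem:A}(b), the right side of \eqref{eq:Wbound} is at most
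\[
2(q+1)\,q^{(2+2C_0)\ell\rho-i/4}\le q^{6C_0\ell\rho-i/4}<1 .
\]
Hence $W_{k+\ell-i}(\cl f)>0$, and \eqref{eq:dist} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
If $\ell\le q/\ln q$ and $q$ is large, then $\mu\ge cq/2$. Since $p^{\lceil s/2\rceil}\le q^{2/3}$ for $s\ge2$, part (a) follows from Theorem~\ref{thm:threshold}(a) and (b). For (b) take $\gamma=c/(2C)$. Then $q/\ell\ge\ln q$, so $C\Lambda\le C\gamma q\le\mu$ and Theorem~\ref{thm:threshold}(c) applies. Part (c) follows from Theorem~\ref{thm:approx}.
\end{proof}

\noindent{\bf Remark.} The usual counting bound shows how far these ranges could be extended. For $1\le i\le\ell$, definition \eqref{eq:W} gives
\[
\sum_{\eps\in\Ecal}W_{k+i}(\eps)=\binom q{k+i}q^{\ell-i}<2^qq^{-i}|\Ecal| .
\]
If $\ell\ge q/\log_2q$, take $i=\lceil q/\log_2q\rceil$. Then $W_{k+i}(\eps)=0$ for some $\eps$, so some word of degree $k+\ell$ has distance greater than $q-k-q/\log_2q$. This word is not ordinary. If $\ell\ge2q/\log_2q$, its distance exceeds $q-k-\ell/2$.

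\section{Conclusion}

By counting the characters with a large sum, we obtained the exact error distance of every word of degree $k+\ell$ when $\min\{k,q-k-\ell\}\ge C\ell(\ln q)^2/\ln(q/\ell)$. For large non-prime $q$ and rates bounded away from $0$ and $1$, this settles for which $\ell$ all such words are ordinary. For large prime $q$ and the same rates, the largest such $\ell$ lies between $\lfloor\gamma q\ln\ln q/(\ln q)^2\rfloor$ and $q/\log_2q$. We have not determined its order of magnitude.

\end{document}
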